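# The Price of Early Detection for Post-Test Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety study that stops once a side effect becomes evident must still report a confidence interval for its rate. We ask by how much a valid interval must exceed, in the worst case, the length of the fixed-sample interval for the same realized sample size. Our lower bounds cover every interval procedure.

For Gaussian observations we prove a finite-sample fourth-power law. Suppose a test saves a small fraction $s$ of the sample at a fixed standardized alternative, while its harmonic mean sample size under the null falls by at most a sufficiently small multiple of $s$. Then the least possible excess length, under continuous monitoring, has order $s^4$.

For binary responses we obtain sharp constants. Here the horizon is $N$ and the boundary varies on a scale of $1/\delta$ standard errors, with $\delta\to0$ and $\delta\ge N^{-1/10}$. For a given piecewise smooth, monotone, one-sided boundary, the least excess length is given by a principal eigenvalue. Exact intervals with unequal tails approach it, and the usual equal-tailed interval does not. We then minimize, in closed form, over all stopping rules that have a prescribed speed-up and use asymptotically the full sample under the null.

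## 1. Introduction

During a vaccination campaign, recipients are observed one after another, and each shows a given side effect with unknown probability $\theta$. The campaign is to be halted if the data reject
$$H_0:\theta\le\theta_0\quad\text{in favor of}\quad H_1:\theta>\theta_0 .$$
The signal should come early, and the rate should be reported precisely afterwards.

Wang and Boukai (2024) study the curtailed binomial test for this purpose. It keeps the power of the uniformly most powerful (UMP) test on $N$ subjects, and the ordinary Wald interval stays asymptotically valid. However, its limiting relative saving, $(1-\theta_0/\theta)^+$, vanishes as $\theta\downarrow\theta_0$. Faster tests exist, so it is natural to ask how much precision must be given up for speed.

Many intervals have been proposed for use after a sequential test. Siegmund (1978), Tsiatis, Rosner and Mehta (1984) and Emerson and Fleming (1990) invert tests with equal tails. Woodroofe (1986, 1992) corrects the Wald pivot, and Chuang and Lai (1998) use resampling. Robertson et al. (2024) give a review. These works construct and compare particular intervals. Duchi and Haque (2024) prove a lower bound for intervals that must cover at all times simultaneously. We know of no earlier determination of the least possible length in the setting treated here, either for a given test or for a given saving.

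In the next section we derive an exact inequality for arbitrary stopping rules and intervals, in the spirit of the van Trees inequality. It yields the fourth-power law of Section 2.1. In Section 3 we find the asymptotically optimal interval for a given boundary, and in Section 3.1 the optimal boundary. Section 4 contains an example, and the longer proofs are in Section 6.

Three ingredients have precedents. Parameter-dependent tail probabilities go back to Pratt (1963); see also Puza and O'Neill (2006). Principal eigenvalues arise in the fixed-sample second-order minimax theory of Levit (1980) and Bickel (1981). The use of Stein's identity for posterior distributions in sequential designs is due to Woodroofe (1989).

## 2. The Post-Test Interval and Its Length

We use two models, each with unit Fisher information per observation for a parameter $\nu$.

- **Bernoulli model.** The $X_i\sim\mathcal B(1,\theta)$ are independent, with partial sums $S_n$. We put $\nu=2\arcsin\sqrt\theta$ and $\hat\nu_n=2\arcsin\sqrt{S_n/n}$.
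- **Gaussian model.** We observe a Brownian motion with drift $\nu$, and $\hat\nu_n$ is its value at time $n$ divided by $n$. Stopping at integer times corresponds to independent normal observations.

A *rule* is a possibly randomized stopping time $M\in[1,N]$, where $N\ge2$. Any bounded interval for $\nu$ reported at time $M$ can be written as
$$J=[\,m-\kappa/\sqrt M,\ m+\kappa/\sqrt M\,],$$
with statistics $m$ and $\kappa\ge0$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\Gamma(\kappa)=2\Phi(\kappa)-1$. Fix $\gamma=\Gamma(z)\in(0,1)$. We call $J$ *valid* if $P_\nu(\nu\in J)\ge\gamma$ for every $\nu$. The usual fixed-sample interval has $\kappa=z$, so we define the *excess length* by
$$\mathcal L(\nu)=E_\nu(\kappa)/z-1 .$$
Below, $c$ and $C$ denote positive constants that may change from line to line.

Our bounds use the kernels
$$K_\kappa(u)=\int_{|u|}^\infty (v-|u|)\big(\Gamma(\kappa)-\mathbf 1[v\le\kappa]\big)\phi(v)\,dv,\qquad k_\kappa=K_\kappa/\phi .$$

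**Lemma 1.** *The function $K_\kappa$ is $C^1$, and $K_\kappa''(u)=(\Gamma(\kappa)-\mathbf 1[|u|\le\kappa])\phi(u)$ almost everywhere. It is positive if $\kappa>0$, and $\int K_\kappa=\kappa\phi(\kappa)$. Moreover,*
$$0\le k_\kappa(u)\le\Gamma(\kappa)\int_0^\infty xe^{-|u|x-x^2/2}dx\le\frac1{1+u^2},$$
*with equality in the middle when $|u|\ge\kappa$.*

*Proof.* The derivative $K_\kappa'$ vanishes at $0$ and at $\infty$. It decreases on $[0,\kappa]$ and increases afterwards. Hence $K_\kappa$ decreases to $0$ on $[0,\infty)$. Also, $\int K_\kappa=\frac12\int u^2K_\kappa''=\kappa\phi(\kappa)$. Dropping the indicator gives the middle inequality. The last one follows from $1-\Phi(u)\ge u\phi(u)/(1+u^2)$. $\square$

Let $\ell(\nu)$ be the log-likelihood at time $M$, and write
$$u=\sqrt M(\nu-m),\qquad k=k_\kappa(u),\qquad W=\ell'(\nu)+M(\nu-m),$$
$$V(\nu)=E_\nu[k/M],\qquad \varrho(\nu)=E_\nu[k(\ell''+M)/M],\qquad H=\gamma+2\phi(z)(\kappa-z)-\Gamma(\kappa).$$
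Strict concavity of $\Gamma$ gives $H\ge c\min\{1,(\kappa-z)^2\}$. In the Gaussian model $\varrho=0$.

We average against weights $p=e^{\psi}$ of two kinds.

- In the Gaussian model, $p$ is integrable and $\psi$ is continuous and piecewise linear with finitely many corners. Thus $\psi''$ consists of point masses.
- In the Bernoulli model, $\sqrt p$ is smooth, is positive on an interval with closure in $(0,\pi)$, and vanishes elsewhere.

**Theorem 1.** *For every rule, every valid interval and every such weight,*
$$\int p\,\Big\{\psi''V+E_\nu\Big[H+\frac{k(W+\psi')^2}{M}\Big]+\varrho\Big\}\,d\nu\ \le\ 2z\phi(z)\int p\,\mathcal L\,d\nu. \tag{1}$$

*Proof.* Fix the data and write $e^{\ell}=\phi(u)q(\nu)$. Then $(\log q)'=W$ and $(\log q)''=\ell''+M$. By Lemma 1 and two integrations by parts,
$$\begin{aligned}\int pe^{\ell}\big(\Gamma(\kappa)-\mathbf 1[\nu\in J]\big)d\nu&=\frac1M\int (pq)''K_\kappa(u)\,d\nu\\&=\int pe^{\ell}\,\frac kM\big\{(W+\psi')^2+\psi''+\ell''+M\big\}d\nu .\end{aligned}$$
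Now integrate over the data. Fubini's theorem applies, because the square is nonnegative and $k/M\le1$. Finally,
$$E_\nu\Gamma(\kappa)-P_\nu(\nu\in J)\le E_\nu\Gamma(\kappa)-\gamma=2z\phi(z)\mathcal L(\nu)-E_\nu H.\qquad\square$$

Our upper bounds all use one construction. Put $\mu=\sqrt N(\nu-\nu_0)$, where $\nu_0$ is the null value. For real $a$, let $z_a$ solve $\Phi(a+z_a)-\Phi(a-z_a)=\gamma$. Then $z_a=z(1+a^2/2)+O(a^4)$.

Given a function $a=a(\mu)$ and the observed estimate $\hat\nu_{\rm obs}$, we *retain* $\nu$ if
$$P_\nu(\hat\nu_M\ge\hat\nu_{\rm obs})>1-\Phi(a+z_a)\quad\text{and}\quad P_\nu(\hat\nu_M\le\hat\nu_{\rm obs})>\Phi(a-z_a). \tag{2}$$
Let $J_a$ be the closed convex hull of the retained values, or $\{\hat\nu_{\rm obs}\}$ if there are none. The two tail levels add up to $1-\gamma$, so $J_a$ is valid for every $N$. The choice $a\equiv0$ gives the equal-tailed interval $J_0$ of Emerson and Fleming (1990).

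### 2.1 The Fourth-Power Law

For an alternative $\nu_1>\nu_0$, put $\mu_1=\sqrt N(\nu_1-\nu_0)$. A design with given error probabilities $(\alpha,\beta)$ has $\mu_1$ fixed. We measure the loss of observations under the null by
$$s_0=\sup_{\nu\le\nu_0}E_\nu(N/M-1).$$
Such a term is needed, since stopping independently of the data saves observations at no cost in $\mathcal L$.

**Theorem 2.** *Consider the Gaussian model.*

*(a) For every rule and every valid interval with $\sup\mathcal L\le\eta$, where $\eta\ge0$,*
$$1-E_{\nu_1}(M)/N\ \le\ C_1s_0+C_2\,\eta^{1/4}.$$
*Here $C_1$ depends only on $\gamma$, and $C_2$ only on $\gamma$ and $\mu_1$.*

*(b) Fix $\mu_1>0$ and $\epsilon_0>0$. For all small $s$, there is a continuous-time rule with $s_0\le\epsilon_0s$ and $E_\nu M\le(1-s)N$ for all $\nu\ge\nu_1$. For this rule, some $J_a$ has $\kappa\le z(1+Cs^4)$ on every path. The constant $C$ depends only on $\gamma$, $\mu_1$ and $\epsilon_0$.*

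The proof is in Section 6. For $\epsilon_0\le1/(2C_1)$, the two parts show that the least worst-case excess length has exact order $s^4$.

**Remark 1.** Suppose a Gaussian test can stop early, and that $P_\nu(M<N)\to0$ as $\nu\to-\infty$. This holds for every group sequential test that stops early only at an upper boundary. Take $\eta=0$ in (a) and let $\nu_0\to-\infty$. It follows that every valid interval has $\mathcal L(\nu)>0$ for some $\nu$.

## 3. Optimal Post-Test Estimation

We now turn to sharp constants in the Bernoulli model. Fix a compact interval $\Theta\subset(0,1)$ with $\theta_0$ in its interior. Let $N\to\infty$, with
$$\delta=\delta_N\to0,\qquad\delta\ge N^{-1/10}. \tag{3}$$
Write $y=\delta\mu$ and $Y_n=\sqrt N(\hat\nu_n-\nu_0)$.

A *profile* is a continuous, nondecreasing, nonconstant function $r$ that equals $1$ on $(-\infty,0]$ and is eventually constant. We require it to be $C^1$, up to the endpoints, between finitely many break points. It defines the rule
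$$M=\min\{n:\ n\,r(\delta Y_n)^2\ge N\}. \tag{4}$$
At a fixed $y$, the ratio $N/M$ is bounded and tends to $r(y)^2$ in probability. Thus $r^2$ is the speed-up.

Define
$$\Lambda(r)=\sup_F\frac{\int\big(r'^2F^2-4r^2F'^2\big)\,dy/r}{\int F^2\,dy/r}, \tag{5}$$
where $F\ne0$ ranges over Lipschitz functions of compact support. In the variable $\int dy/r$, this is the top of the spectrum of a Schrödinger operator, $4(r\,\frac d{dy})^2+r'^2$.

We use a standard fact (see Simon, 1976). On the line, such an operator with a bounded, nonnegative, nonzero potential of compact support has a positive top eigenvalue. Its eigenfunction is positive, and is a decaying exponential on each side of the support. In particular,
$$0<\Lambda(r)<\sup r'^2 .$$

**Theorem 3.** *Assume (3), and let $M$ be the rule (4) for a profile $r$. Then*
$$\inf_{J\ \rm valid}\ \sup_{\theta\in\Theta}\mathcal L=\big(\tfrac12\Lambda(r)+o(1)\big)\delta^2,$$
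*and the same holds with the infimum restricted to the intervals $J_a$. The equal-tailed interval has $\mathcal L=(\frac12r'(y)^2+o(1))\delta^2$ at every $y$ that is not a break point. It is therefore strictly suboptimal.*

The proof is in Section 6. The tail shift that approaches the bound is $a=-2\delta\,rF'/F$, where $F$ is the principal eigenfunction of a slightly smoothed potential. The equal-tailed value $r'^2/2$ is the factor that also appears in the corrected pivot of Woodroofe (1992).

### 3.1 The Optimal Sequential Test

Let $\theta_1$ correspond to $y=1$, so that $\delta^{-2}=N(\nu_1-\nu_0)^2$. Fix $R>1$. We consider all rules, whether or not they have the form (4), such that
$$\sup_{\theta\in\Theta,\ \theta\le\theta_0}E_\theta(N/M)\to1,\qquad \limsup_N\sup_{\theta\in\Theta,\ \theta\ge\theta_1}E_\theta(M/N)\le R^{-2}. \tag{6}$$
Define
$$\omega(R)=\max_{\lambda>1/R}\ \frac2\lambda\log\frac{\lambda R-1}{\lambda+1}>0. \tag{7}$$

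**Theorem 4.** *Assume (3). Every sequence of rules satisfying (6), with any valid intervals, has*
$$\sup_{\theta\in\Theta}\mathcal L\ \ge\ \frac{\omega(R)^2+o(1)}{2N(\nu_1-\nu_0)^2}.$$
*The constant is sharp. For every $\eta>\omega(R)^2$, some rule (4) satisfying (6) and some $J_a$ have $\sup_\Theta\mathcal L\le\eta\delta^2/2$ for large $N$. This rule also has $P_{\theta_0}(M<N)\to0$.*

*Proof.* **Lower bound.** Suppose that $\sup_\Theta\mathcal L\le x^2\delta^2/2$ along a subsequence, with $x>0$. Fix $\lambda>1/R$. Let $\psi(0)=0$, and let $\psi$ have slopes $x$, $-\lambda x$ and $-x/R$ on $(-\infty,0)$, $(0,1)$ and $(1,\infty)$ respectively.

Approximate $\psi$ by smooth functions that are concave on $(-t,0)$, convex on $(1,1+t)$ and linear elsewhere. By (6), Lemma 4 of Section 6 applies with $g=1$ on the first interval and $g=R^2$ on the second. Letting $t\to0$ gives
$$\Big(\lambda-\frac1R\Big)xe^{-\lambda x}R^2-(1+\lambda)x\le x^2\Big\{\frac1x+\frac{1-e^{-\lambda x}}{\lambda x}+\frac{Re^{-\lambda x}}x\Big\}.$$
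This rearranges to $(\lambda R-1)^2\le(\lambda+1)^2e^{\lambda x}$. As $\lambda$ is arbitrary, $x\ge\omega(R)$.

**Sharpness.** Let $\lambda$ attain (7), and write $\omega=\omega(R)$. The definition and the first-order condition give
$$e^{\lambda\omega/2}=\frac{\lambda R-1}{\lambda+1},\qquad\omega=\frac{2(R+1)}{(\lambda R-1)(\lambda+1)}. \tag{8}$$
For $0\le y\le1$, put
$$r(y)^2=\frac1{\lambda^2}+\Big(1-\frac1{\lambda^2}+\frac{(1+\lambda)^2}{\lambda}\,\omega y\Big)e^{\lambda\omega y}, \tag{9}$$
and extend $r$ by constants. On $(0,1)$,
$$(r^2)'=\omega\{2+2\lambda+(1+\lambda)^2\omega y\}e^{\lambda\omega y}>0 .$$
Substituting (8) gives
$$r(0)=1,\qquad r(1)=R,\qquad r'(0+)=\omega(\lambda+1),\qquad r'(1-)=\omega(\lambda R-1).$$

Let $h$ equal $-\omega$ for $y\le0$, $\lambda\omega r-r'$ on $(0,1)$, and $\omega$ for $y\ge1$. By the values just found, $h$ is continuous. On $(0,1)$,
$$h^2-2rh'+r'^2=(r^2)''-2\lambda\omega(r^2)'+\lambda^2\omega^2r^2=\omega^2,$$
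and the left side also equals $\omega^2$ outside $[0,1]$. After an integration by parts, the numerator of (5) becomes
$$\omega^2\int F^2\,dy/r-\int(hF+2rF')^2\,dy/r .$$
Hence $\Lambda(r)\le\omega^2$.

For small $t>0$, the profile $r((y-t)/(1-t))$ has eigenvalue $\Lambda(r)/(1-t)^2<\eta$. Uniformly over $\Theta$, we have $\max_{N/R^2\le n\le N}|\delta Y_n-y|\to0$ in probability. So the rule with this profile satisfies (6) and has $P_{\theta_0}(M<N)\to0$. Theorem 3 supplies the interval. $\square$

To obtain a test, reject $H_0$ if $M<N$, and otherwise apply the level-$\alpha$ UMP test at time $N$. This loses no power at any $\theta$, and the size is at most $\alpha+o(1)$.

Write $s=1-R^{-2}$ for the saving. Expanding (7) gives $\omega(R)^2/2\sim s^4/512$ as $s\to0$. With equal tails, every profile having $r(1)\ge R$ has constant at least $(R-1)^2/2\sim s^2/8$. Unequal tails therefore change the order of the price.

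## 4. An Example: Repeated Significance Testing

Consider a flat boundary for the standardized statistic. Monitoring starts at $N/R^2$, and the test stops once $\sqrt n(\hat\nu_n-\nu_0)\ge1/\delta$. This is rule (4) with $r(y)=\min\{R,\max(1,y)\}$.

In the variable $\int dy/r$, the potential is the indicator of an interval of length $\log R$. Matching a cosine inside this interval with exponentials outside gives
$$\Lambda=\sin^2t,\qquad\text{where}\quad t=\tfrac14(\log R)\cos t,\quad 0<t<\pi/2 .$$
Equal tails give $1$ in place of $\Lambda$.

**Table 1.** Limiting constants, as multiples of $\delta^2/2$. The second column refers to the flat boundary at $1/\delta$. The last two refer to the problem of Theorem 4.

| Speed-up $R^2$ | Flat boundary, $\Lambda$ | Optimum, $\omega(R)^2$ | Equal-tail bound, $(R-1)^2$ |
|---|---|---|---|
| 2 | 0.0074 | 0.00127 | 0.172 |
| 4 | 0.0289 | 0.0283 | 1 |
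| 10 | 0.0747 | 0.331 | 4.68 |
| 100 | 0.233 | 15.4 | 81 |

For instance, if monitoring starts after a tenth of the sample, the optimal interval asymptotically removes more than 92% of the worst-case excess length of the equal-tailed interval.

## 5. Summary and Discussion

In the settings studied here, early detection forces every valid interval to be longer at some parameter value. The necessary increase is much smaller than equal-tailed intervals suggest. In regime (3), Theorem 3 identifies it for a given boundary and Theorem 4 for a given speed-up. The intervals that approach these bounds are valid at every sample size.

The results have limits.

- At a fixed standardized alternative we obtain only the order of the price, and only in the Gaussian model.
- Condition (3) excludes a fixed difference $\theta_1-\theta_0$, where the discreteness of the data would have to be taken into account.
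- The optimal intervals guarantee two-sided coverage. Their two tail levels differ from $(1-\gamma)/2$ by $O(\delta)$, which matters if a one-sided bound is the main goal.

## 6. Technical Results and Remaining Proofs

Throughout, $Z=\sqrt M(\nu-\hat\nu_M)$ and $b=\sqrt M(m-\hat\nu_M)$, so that $u=Z-b$. In the Gaussian model we rescale time by $N$. The stopping time is then $\tau=M/N$, the drift is $\mu$, and $\bar X_t$ denotes the running mean.

**Proof of Theorem 2(a).** We may assume that $s_0\le1$ and $\varepsilon:=\eta^{1/4}\in(0,1]$. The case $\eta=0$ follows by a limit. Put $v(\mu)=E_\mu[k/\tau]$, so that $v\le2$ for $\mu\le0$. Since $2z\phi(z)\le1$, inequality (1) gives
$$\int e^\psi\big\{\psi''v+E_\mu[H+k(b-\psi'/\sqrt\tau)^2]\big\}d\mu\le\varepsilon^4\int e^\psi d\mu. \tag{10}$$

*Step 1: $v$ grows slowly.* Let $\mu_0\in[-1,0]$ and $d=\mu-\mu_0>0$, and put $\lambda=\varepsilon/(1+d)$. Take $\psi$ with corners at $\mu_0$ and $\mu$, and with successive slopes $\varepsilon\lambda/2$, $-\lambda$ and $-\varepsilon\lambda/2$. Dividing (10) by $\lambda$ gives
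$$(1-\varepsilon/2)e^{-\varepsilon}v(\mu)\le(1+\varepsilon/2)v(\mu_0)+5\varepsilon(1+d)^2 .$$
The mirror-image weight handles $\mu<\mu_0$. So for all $\mu$,
$$v(\mu)\le v(\mu_0)+C\varepsilon(1+\mu^2). \tag{11}$$

*Step 2: the interval is close to the ordinary one.* Put $Q(\mu)=E_\mu[H+kb^2]$, and take $\psi=-\varepsilon^2|\mu|$ in (10). The expectation term then integrates to at most $6\varepsilon^2$. Using $b^2\le2(b-\psi'/\sqrt\tau)^2+2\varepsilon^4/\tau$ and (11), we get
$$\int e^{-|\mu|}Q(\mu)\,d\mu\le C\varepsilon^2. \tag{12}$$

We claim that
$$|k_\kappa(u)-k_z(u+b)|\le\min\{1,\,C(H+kb^2)^{1/2}\}.$$
This is clear if $|\kappa-z|>z/2$, since then $H\ge c$. Otherwise, Lemma 1 and the definition of $K_\kappa$ give
$$k_\kappa(u)\ge \frac c{1+u^2},\qquad |k_\kappa'(u)|\le \frac C{1+|u|},\qquad |k_\kappa-k_z|\le C|\kappa-z| .$$
The claim follows on treating $|b|\le(1+|u|)/2$ and $|b|>(1+|u|)/2$ separately.

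Let $L$ be the likelihood ratio of $\mu$ to $0$ at time $\tau$. Then $E_\mu[1/\tau-1;\,L\le e]\le es_0$. For $t\le\mu^{-2}$, the Brownian maximal inequality gives
$$P_\mu(\tau\le t,\,L>e)\le e^{-1/(8\mu^2t)} .$$
Hence $E_\mu[\tau^{-2};L>e]\le C(1+\mu^4)$. Put $v_0(\mu)=E_\mu[k_z(Z)/\tau]$. The claim and the Cauchy–Schwarz inequality now yield
$$|v(\mu)-v_0(\mu)|\le es_0+C(1+\mu^2)\,Q(\mu)^{1/2}. \tag{13}$$

*Step 3: $v_0$ detects early stopping.* We have
$$\phi\,(k_z''-uk_z'-2k_z)=K_z''+uK_z'-K_z=-\phi(z)\mathbf 1[|u|<z].$$
Indeed, the middle expression has derivative zero away from $\pm z$, vanishes at infinity, and jumps as $K_z''$ does.

Apply Itô's formula to $k_z(\sqrt t(\bar X_t-\mu))/t$ between $\tau$ and $1$. Let $p_t(x)=P(\tau<t\mid\bar X_t=x)$, which does not depend on $\mu$ by sufficiency. We obtain
$$D(\mu):=v_0(\mu)-z\phi(z)=\frac{\phi(z)}2\int_0^1t^{-2}\int_{-z}^zp_t(\mu+w/\sqrt t)\,dw\,dt .$$
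Since $\phi\ge\phi(z)$ on $[-z,z]$, we have $D(\mu)\le\frac12E_\mu(1/\tau-1)$.

For $t\in[\frac12,1]$, the $\mathcal N(\mu_1,1/t)$ density is at most $Ce^{-|x-\mu_1|}$. Therefore
$$\int e^{-|\mu-\mu_1|}D(\mu)\,d\mu\ge c\int_{1/2}^1P_{\mu_1}(\tau<t)\,dt\ge\frac c2\,E_{\mu_1}(1-\tau), \tag{14}$$
where $c$ depends only on $\gamma$.

Finally, average (11) over $\mu_0$ uniform on $[-1,0]$ and over $\mu$ with density $\frac12e^{-|\mu-\mu_1|}$. By (12) and (13), the left side of (14) is at most $(1+4e)s_0+C(\gamma,\mu_1)\varepsilon$. $\square$

The next lemma gives the law of the stopped mean. Let $B$ be a standard Brownian motion, with running maximum $B^*$. Recall that
$$\zeta_j=\sup_{w\ge0}\{B^*(jw)-w\}$$
is exponential with mean $j/2$.

**Lemma 2.** *Let $U=\rho^2\ge1$ be bounded, continuous and nondecreasing. Put $\tau=\inf\{t:tU(\bar X_t)\ge1\}$ and $\hat x=\bar X_\tau$. Then $\tau=1/U(\hat x)$ and $\hat x=\max\{x:\bar X_{1/U(x)}\ge x\}$. Moreover,*
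$$P_\mu(\hat x\ge x)=P\Big(G+\xi_x\ge\frac{x-\mu}{\rho(x)}\Big),$$
*where $G$ is standard normal and independent of*
$$\xi_x=\sup_{w\ge0}\{B^*(j_x(w))-w\},\qquad j_x(w)=\frac{U(x+\rho(x)w)}{U(x)}-1 .$$

*Proof.* Continuity gives $\tau U(\hat x)=1$. Suppose that $x>\hat x$ and $\bar X_t\ge x$ at $t=1/U(x)$. Then $t\le\tau$ and $tU(\bar X_t)\ge1$, so $t=\tau$. This contradicts $x>\hat x$, and proves the formula for $\hat x$.

By time inversion, $\bar X_{1/s}-\mu$ is a Brownian motion in $s$. At $s=U(x)(1+s')$ it equals $\rho(x)(G+B(s'))$. Thus $\hat x\ge x$ exactly when
$$G+B(j_x(w))-w\ge(x-\mu)/\rho(x)\quad\text{for some }w\ge0 .$$
Since $j_x$ is continuous and nondecreasing with $j_x(0)=0$, we may replace $B$ by $B^*$. $\square$

We record two consequences. First, if $j_x(w)\le jw$ for all $w$, then
$$\xi_x\le\zeta_j,\qquad\sup_{w\ge1}\{B^*(j_x(w))-w\}\le\zeta_{2j}-\tfrac12. \tag{15}$$

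Second, put $v_x=\operatorname{Var}\xi_x$. When $E\xi_x^3$ is small, Taylor's formula gives, uniformly in $w$,
$$P(G+\xi_x\le w)=\Phi\Big(\frac{w-E\xi_x}{\sqrt{1+v_x}}\Big)+O(E\xi_x^3).$$
Suppose also that $|a|\le1$. If (2) retains $\mu$ when $\hat x=x$, then $w=(x-\mu)/\rho(x)$ satisfies
$$|w-E\xi_x-a(\mu)|\le z\big(1+\tfrac12a(\mu)^2+\tfrac12v_x\big)+O(a^4+|a|v_x+E\xi_x^3). \tag{16}$$
The range of $w$ over the retained values has length $2\kappa$.

**Proof of Theorem 2(b).** Take $U=1+\sigma f$, where $f(x)=\min\{1,(x-A)^+\}$ and $A>0$. Then $1/\tau-1=\sigma f(\hat x)$ and $j_x(w)\le\sigma w$.

By Lemma 2, $\hat x$ is stochastically increasing in $\mu$, and its law tends to $\mathcal N(\mu,1)$ as $\sigma\to0$. Hence $s_0\sim\sigma Ef(G)$, and the least saving over $\mu\ge\mu_1$ is asymptotic to $\sigma Ef(\mu_1+G)$. The ratio $Ef(G)/Ef(\mu_1+G)$ tends to $0$ as $A\to\infty$. We can therefore fix $A$, and take $\sigma$ to be a constant multiple of $s$, so that both requirements on the rule hold.

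Let $a(\mu)=\beta\sigma^2\max\{-A',\min(\mu,A')\}$, with constants $\beta$ and $A'$ chosen below. Suppose $\mu<\mu'$ are both retained, with corresponding values $w>w'$. For small $\sigma$, (16) gives
$$w-w'\le a(\mu)-a(\mu')+2z+C(E\xi_x^2+\max a^2),$$
where $C$ does not depend on $\beta$ or $A'$. There are two cases.

- **$x\notin[A-1,A+1]$.** Here $j_x=0$ on $[0,1]$, so $E\xi_x^2=O(e^{-c/\sigma})$ by (15). As $a$ is nondecreasing, $w-w'\le2z+O(\sigma^4)$.
- **$x\in[A-1,A+1]$.** By (16), the retained values lie in a fixed interval, which we take as $[-A',A']$. Then $(w-w')(1+\beta\sigma^2)\le2z+C\sigma^2+O(\sigma^4)$. The choice $\beta=C/(2z)$ again gives $w-w'\le2z+O(\sigma^4)$. $\square$

We now return to the Bernoulli model. For rule (4), put $U(x)=r(\delta x)^2$. Then
$$(M-1)U(Y_{M-1})<N\le MU(Y_M).$$
When $S_M/M$ lies in a fixed compact subset of $(0,1)$, we have $Y_M-Y_{M-1}=O(N^{-1/2})$, and so
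$$MU(Y_M)/N=1+O(N^{-1/2}). \tag{17}$$

**Lemma 3.** *Assume (3), and let $M$ be rule (4). Both $P_\theta(Y_M\ge x)$ and $P_\theta(Y_M>x)$ equal $P_\mu(\hat x\ge x)+o(\delta^2)$. This is uniform in $x$ and in $\theta$ in compact subsets of $(0,1)$.*

*Proof.* Embed the standardized walk in a Brownian motion by Skorokhod's method. The increments of the embedding times $T_n$ have mean one and uniformly exponential tails. So, outside an event of probability $O(1/N)$, we have $\max_{n\le N}|T_n-n|\le C\sqrt{N\log N}$.

Combine this with the Brownian modulus of continuity and a Taylor expansion of the arcsine. Outside an event of probability $O(1/N)$,
$$|Y_n-\bar X_t|<\Delta:=N^{-1/4}\log^2N$$
whenever $t$ and $n/N$ lie in $[1/\sup U,\,1]$ and $|t-n/N|\le N^{-1/2}\log N$.

Let $\hat x^\pm$ be the stopped means of the paths $\bar X\pm\Delta$. By (17) and the maximum formula of Lemma 2, $Y_M\le\hat x^+$.

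Next put $x=\hat x^-$ and $n=\lceil N/U(x)\rceil$. Then $Y_n>x$, so $M\le n$. If $M<n$, then $U(Y_M)\ge N/M>U(x)$. In either case, $Y_M>\hat x^-$.

By Lemma 2, changing the drift by $\Delta$ changes $P_\mu(\hat x\ge x)$ by at most $\Delta$. By (3), $\Delta=o(\delta^2)$. $\square$

The last lemma gives the lower bounds in Theorems 3 and 4. We write $E_y$ for expectation at the parameter value with $\delta\mu=y$.

**Lemma 4.** *Assume (3). Take any rules, and valid intervals with $\sup_\Theta\mathcal L\le\eta\delta^2/2$, where $\eta>0$ is fixed. Let $\psi(y)$ be smooth, with $\psi''$ compactly supported and $e^\psi$ integrable. Let $g\ge1$ be bounded and measurable. Suppose that*

1. *$E_y(N/M)$ is bounded, uniformly in $N$ and in $y\in\{0\}\cup\{\psi''<0\}$;*
2. *$E_y|N/M-g(y)|\to0$ wherever $\psi''(y)<0$;*
3. *$\limsup E_y(M/N)\le1/g(y)$ wherever $\psi''(y)>0$.*

*Then $\int e^\psi\psi''g\,dy\le\eta\int e^\psi dy$.*

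*Proof.* *Step 1: applying Theorem 1.* Direct differentiation gives
$$\ell'=\frac{S_M-M\theta}{\sqrt{\theta(1-\theta)}}=M\,\frac{\cos\nu-\cos\hat\nu_M}{\sin\nu},\qquad\ell''+M=-\ell'\cot\nu .$$
On $\Theta$, Hoeffding's inequality and a union bound over $n\le N$ show that $E(\ell'^2/M)$ and $EZ^2$ are $O(\log N)$.

Since $\frac d{d\nu}E_\nu(1/M)=E_\nu(\ell'/M)$, the Cauchy–Schwarz inequality shows that $\{E_\nu(1/M)\}^{1/2}$ has Lipschitz constant $C\sqrt{\log N}$. At $\nu_0$ it is $O(N^{-1/2})$, by condition 1. Consequently,
$$|\varrho|\le C\{E_\nu(1/M)\log N\}^{1/2}\le\frac{C(1+|y|)\log N}{\delta\sqrt N}=o(\delta^2)(1+|y|).$$

Apply (1) with $p=\chi(\nu)^2e^{\psi(y)}$. Here $\chi$ is a fixed smooth cutoff that is positive exactly on the interior of $\Theta$ and equals $1$ near $\nu_0$. Its derivatives contribute $O(e^{-c\delta\sqrt N})$. Dropping the nonnegative terms gives
$$\int e^\psi\psi''\,E_y[kN/M]\,dy\le z\phi(z)(\eta+o(1))\int e^\psi dy. \tag{18}$$

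*Step 2: the posterior is nearly normal.* Give $y$ a Lipschitz prior density $f$ of compact support, and write $E_f$ for the joint expectation. Put $t_N=\sqrt{\log(1/\delta)}$ and $n_*=t_N\delta^2N$.

By condition 1, $P_{\theta_0}(M\le n_*)\le Ct_N\delta^2$. For $y$ in the support of $f$, the likelihood ratio of the first $\lfloor n_*\rfloor$ observations has second moment at most $e^{Ct_N}$ under $\theta_0$. The Cauchy–Schwarz inequality gives $P_f(M\le n_*)\to0$.

For a Borel set $A$, Stein's equation $h'(x)-xh(x)=\mathbf 1_A(x)-P(G\in A)$ has a solution with $|h|\le\sqrt{\pi/2}$ (Chen, Goldstein and Shao, 2011, Chapter 2). Integrating by parts in the posterior gives
$$E\Big[h'(Z)+h(Z)\,\frac{\ell'+\delta\sqrt Nf'/f}{\sqrt M}\ \Big|\ \text{data}\Big]=0 .$$
Also, $\ell'=-\sqrt MZ+O(Z^2)$. So the total variation distance between the posterior law of $Z$ and $\mathcal N(0,1)$ is at most
$$CM^{-1/2}E\big[\delta\sqrt N|f'/f|+Z^2\mid\text{data}\big].$$
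On $\{M>n_*\}$, this has expectation $O(t_N^{-1/2})$. The distance therefore tends to $0$ in mean.

*Step 3: replacing $k$ by its average.* By Step 2, validity and the bound $E_f\kappa\le z+o(1)$,
$$E_f\big[\gamma+2\phi(z)(\kappa-z)-\Phi(b+\kappa)+\Phi(b-\kappa)\big]\le o(1).$$
The bracket is nonnegative, and it is bounded away from zero outside every neighborhood of $(b,\kappa)=(0,z)$. Thus $(b,\kappa)\to(0,z)$ in probability. Step 2 and Lemma 1 then give, for each fixed $T$,
$$E_f[k\min(N/M,T)]=z\phi(z)\,E_f[\min(N/M,T)]+o(1). \tag{19}$$

Use (19) with $f$ proportional to the negative part of $e^\psi\psi''$, and then to its positive part. Take $T>\sup g$.

On the negative part, conditions 1 and 2 make the truncation negligible, and $E_y\min(N/M,T)\to g(y)$. On the positive part, Jensen's inequality and condition 3 give
$$\liminf E_y\min(N/M,T)\ge\{1/g(y)+1/T\}^{-1}.$$
Substitute both in (18), apply Fatou's lemma, and let $T\to\infty$. $\square$

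**Proof of Theorem 3.** *Lower bound.* Suppose that $\sup_\Theta\mathcal L\le\eta\delta^2/2$ along a subsequence, with $\eta>0$. Lemma 4 applies with $g=r^2$. After an integration by parts, it reads
$$\int e^\psi\{r'^2-(r\psi'+r')^2\}\,dy\le\eta\int e^\psi dy .$$
Let $F$ be the principal eigenfunction. The function $\psi=\log(F^2/r)$ is Lipschitz and has linear tails, so the inequality extends to it by mollification. For this choice, $r\psi'+r'=2rF'/F$. Comparison with (5) gives $\Lambda(r)\le\eta$.

*Upper bound.* We first compute $v_x$. Since $j_x(w)\le C\delta w$, (15) gives $E\xi_x^4=O(\delta^4)$. In particular, $v_x\le C_0\delta^2$ for some constant $C_0$.

Suppose that $\delta x$ stays a fixed distance from the break points. Then $j_x(w)=(2\delta r'(\delta x)+o(\delta))w$ uniformly for $w\le1$. By (15), outside an event of probability $O(e^{-c/\delta})$, the variable $\xi_x$ lies between $\zeta_{j_-}$ and $\zeta_{j_+}$, where $j_\pm=2\delta r'(\delta x)+o(\delta)$. Hence
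$$v_x=\delta^2\big(r'(\delta x)^2+o(1)\big). \tag{20}$$

Choose a continuous $q\ge r'^2$ of compact support, with $q\ge C_0$ near the break points and with $\int(q-r'^2)\,dy$ small. Then $v_x\le\delta^2(q(\delta x)+o(1))$ uniformly in $x$.

Let $\Lambda_q$ and $F_q$ be the principal eigenvalue and eigenfunction for the potential $q$. Since $\sup F^2\le\int(F^2+r^2F'^2)\,dy/r$, formula (5) shows that $\Lambda_q$ can be made arbitrarily close to $\Lambda(r)$. The function $h=-2rF_q'/F_q$ is $C^1$, and is constant on each side of a compact set. The eigenvalue equation becomes
$$h^2-2rh'+q=\Lambda_q. \tag{21}$$

Take $a(\mu)=\delta h(\delta\mu)$. Because $M\ge N/\sup U$, Hoeffding's inequality makes any fixed deviation of $S_M/M$ from $\theta$ exponentially unlikely, for every $\theta$. This has two consequences.

- Since $\kappa\le\pi\sqrt N/2$, we may assume that $S_M/M$ lies in a small neighborhood of $\Theta$.
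- All retained values of $\theta$ then lie in a fixed compact subset of $(0,1)$.

By Lemma 3, (16) holds at $x=Y_M$ with error $o(\delta^2)$. In particular, $w$ is bounded. Evaluating $r$, $h$ and $h'$ at $\delta x$, we have
$$a(\mu)=\delta h-\delta^2rh'w+o(\delta^2).$$
So every retained value satisfies
$$\big|w(1+\delta^2rh')-E\xi_x-\delta h\big|\le z\big(1+\tfrac12\delta^2h^2+\tfrac12v_x\big)+o(\delta^2). \tag{22}$$
By (17) and (21),
$$\kappa/z-1\le\tfrac12\delta^2(h^2-2rh'+q)+o(\delta^2)=\big(\tfrac12\Lambda_q+o(1)\big)\delta^2 .$$
This proves the upper bound.

*Equal tails.* Take $h=0$. The same expansions show that (22), with the error term subtracted instead of added, is sufficient for retention. So $\kappa/z-1=v_{Y_M}/2+o(\delta^2)$. Since $\delta Y_M\to y$ in probability, (20) and the bound $v_x\le C_0\delta^2$ give the last assertion. $\square$
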